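# Optimal Self-Calibration of Online Change Detection via Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Online RFF-MMD needs no pre-change sample when it is run with worst-case thresholds. Its best reported delays, however, use thresholds simulated from the pre-change distribution. We determine what is lost when the detector must calibrate itself on the stream it monitors. We construct a procedure that controls the probability of ever raising a false alarm under every distribution and uses polylogarithmic time and space. Suppose a calibrated oracle misses a deadline with probability $\beta$. Our procedure then misses essentially the same deadline with probability at most $\beta\log(e/\beta)+o(1)$, uniformly over the pre- and post-change distributions. This corresponds to an extra delay of at most one standard deviation of the oracle's delay. We show that no procedure can improve on this function, whatever its resources. For polynomially small false alarm probabilities, we show that the exact price is a Poisson tail.

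## 1 Introduction

A change detector consists of a statistic and a threshold. Kalinke and Gavioli-Akilagun [1] compute the statistic from random Fourier features (RFFs; [2]), which approximate the maximum mean discrepancy (MMD; [3]) on a dyadic grid of windows. Their Online RFF-MMD has logarithmic space complexity and no window parameter.

The threshold can be chosen in two ways. The thresholds in the main theorems of [1] hold for every distribution but ignore how concentrated the statistic really is. The main experiments of [1] simulate the threshold from the pre-change distribution, which gives shorter delays but requires access to that distribution. This raises the question studied here: *how close to the simulated thresholds can a detector get using only the stream itself?*

A long stream does not settle the question. To bound the probability of ever raising a false alarm, the false alarm probabilities of the individual steps must be summable. At time $n$ they must therefore typically be far below $1/n$, and an event that rare will usually not have occurred in $n$ observations.

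We overcome this by recombining blocks of past data, which produces many more windows than the stream contains. Recombination certifies a small tail probability unless a single block suffices to cross the threshold. Such blocks can be recognized. The detector discards the first one and stops if a second follows soon after.

Our contributions are the following.

- **Self-calibration:** We give a window-free detector that is valid for every distribution, needs no reference sample, and uses polylogarithmic time and space (Theorem 1).
- **Oracle inequality:** We bound its delay distribution by that of any calibrated oracle, with no assumption on the distributions, the dimension or the number of features (Theorem 2).
- **Exact optimality:** The resulting loss cannot be reduced (Theorem 3). We also identify the exact loss for polynomially small false alarm probabilities (Theorem 4).

Section 2 discusses related work and Section 3 defines the benchmark. Section 4 presents the detector, Section 5 its optimality, and Section 6 the limitations. Proofs are in the appendix.

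**Table 1.** Ways of setting the threshold, for a fixed false alarm probability. The change occurs at time $\eta$ and $r$ is the number of features. Lower-order terms are omitted.

| Threshold | Needs pre-change law | Guarantee | Space |
|---|---|---|---|
| Worst case [1] | no | delay $O(\log\eta/\mathrm{MMD}^2)$ | $O(r\log\eta)$ |
| Calibrated oracle | yes | miss probability $\beta$ | $r\,\mathrm{polylog}\,\eta$ |
| **Self-calibrated** | no | miss probability $\beta\log(e/\beta)$ | $r\,\mathrm{polylog}\,\eta$ |

## 2 Related work

Kernel change detectors are commonly calibrated on a reference sample, by tail approximations [4] or by resampling [5], with the aim of reaching a given average run length. The appendix of [1] proposes smaller thresholds when the total variance of the features is known. Geometric grids that can be updated online are studied in [1, 6].

Sequential ranks [7] and conformal martingales [8] control false alarms without a reference sample. The closest recent work is by Bhattacharyya and Ramdas [9]. Their conformal detectors are valid under every i.i.d. law and attain the first-order optimal delay $\log\eta/\mathrm{KL}(Q\|P)$ for a fixed pair of distributions $P,Q$. We compare entire delay distributions, uniformly in $P$ and $Q$, and are not aware of an earlier result of this kind. Classical results on the power of permutation and Monte Carlo tests [10, 11] concern a fixed level, whereas our level is below the reciprocal of the sample size.

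Several of our tools come from elsewhere. Permuting blocks in place of observations appears in [12], and our recombination design is of the kind used for incomplete U-statistics [13]. Lemma 1 adapts de Caen's lower bound for a union [14]. Lemma 2 is a discrete version of the minimal repair inequality of Arjas and Norros [15]. The standard deviation bound in Corollary 1 is Nagaraja's inequality for record values [16]. Our lower bound hides a rare atom in the null distribution, as in [17].

## 3 Preliminaries

### 3.1 Problem statement

The observations $X_1,X_2,\dots\in\mathbb R^d$ are independent, with law $P$ up to time $\eta$ and law $Q$ afterwards. We write $\mathbb P_\eta$ for their joint law, where $\eta=\infty$ means that there is no change. A possibly randomized stopping time $N$ is *valid at level* $\alpha\in(0,1)$ if

$$
\mathbb P_\infty(N<\infty)\le\alpha\qquad\text{for every }P. \tag{1}
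$$

Let $z(x)=r^{-1/2}\big(\sin\omega_j^{\mathsf T}x,\ \cos\omega_j^{\mathsf T}x\big)_{j\le r}$ be the RFF map. The frequencies $\omega=(\omega_j)$ are drawn from the spectral measure of the kernel, independently of the data. Our upper bounds also hold for any fixed frequencies.

### 3.2 The calibrated RFF-MMD scan

We divide time into stages indexed by $n=2^\ell$, $\ell\ge1$. Stage $n$ is responsible for changes with $2n\le\eta<4n$. It compares windows with the reference mean $\hat\mu=n^{-1}\sum_{i\le n}z(X_i)$.

Fix an integer resolution $k\ge2$, which may depend on the stage. A window $(u,u+w]$ with $w\le n$ is *admissible* if, for some $j\ge0$, both $u$ and $w$ are multiples of $2^j$ and $w\le k2^j$. This includes all dyadic blocks and all windows of length at most $k$. The possible lengths form the set

$$
\mathcal T=\{i2^j\le n:\ 1\le i\le k,\ j\ge0\},\qquad |\mathcal T|\le J:=k(\ell+1).
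$$

For a sequence $x=(x_1,\dots,x_t)$ and $w\in\mathcal T$, put

$$
T_w(x)=\max_{\substack{(u,u+w]\subseteq(0,t]\\ \text{admissible}}}\Big\|\frac1w\sum_{i=u+1}^{u+w}z(x_i)-\hat\mu\Big\|,
$$

with $\max\emptyset=-\infty$. This is the largest RFF-MMD between the reference and a window of length $w$. We write $T=(T_w)_{w\in\mathcal T}$, and say that $x$ *crosses* a threshold vector $\lambda$ if $T_w(x)>\lambda_w$ for some $w$.

An *oracle* is a vector $\lambda\in(-\infty,\infty]^{\mathcal T}$ that may depend on $P,Q,\eta,\omega$ and $X_{1:n}$. It is *$\gamma$-calibrated* if, for every $t$, a sequence of $t$ fresh draws from $P$ crosses $\lambda$ with probability at most $t/\gamma$. Its *delay* $D$ is the first time at which a sequence of fresh draws from $Q$ crosses $\lambda$. Both definitions average over $\omega$ and $X_{1:n}$.

Thus $1/\gamma$ is a false alarm rate per step. For comparison, the union bound behind Theorem 2 of [1] allots a rate of order $\alpha/(n\log^2n)$.

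Our results are stated in terms of the functions

$$
\varphi_m(\beta)=\beta\sum_{j<m}\frac{\log^j(1/\beta)}{j!},\qquad \varphi(\beta):=\varphi_2(\beta)=\beta\log(e/\beta),
$$

with $\varphi_m(0)=0$. The value $\varphi_m(\beta)$ is the probability that a Poisson variable with mean $\log(1/\beta)$ is less than $m$. Since $\varphi_m'(\beta)=\log^{m-1}(1/\beta)/(m-1)!$, each $\varphi_m$ is increasing and concave on $[0,1]$.

## 4 Self-calibrated change point detection

### 4.1 The stopping time

At stage $n$, let $M$ be the smallest prime with

$$
M\ge32k^3J^2\ell^2/\alpha .
$$

For fixed $k$, this gives $M=O(\alpha^{-1}\log^4n)$.

The steps below are run for every *horizon* $t\in\mathcal T$ with $t\le n/M^6$. Let $b$ be the smallest power of two with $t\le kb$. Then $t=hb$ for an integer $h\le k$. We cut the stream into consecutive *blocks* of length $b$.

1. **Batches.** Divide $X_{n+1},\dots,X_{2n}$ into $R+1=\lfloor n/(Mt)\rfloor$ batches of $Mt$ observations, ignoring any remainder. Arrange each batch as an array of blocks $Y_{u,i}$, with rows $u\in\mathbb Z/M\mathbb Z$ and columns $i=1,\dots,h$.

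2. **Threshold.** The *lines* of a batch are the $M^2$ sequences
$$
(Y_{u+v,1},\,Y_{u+2v,2},\,\dots,\,Y_{u+hv,h}),\qquad u,v\in\mathbb Z/M\mathbb Z .
$$
Let $\hat\lambda$ be the componentwise maximum of $T$ over all lines of the first $R$ batches.

3. **Probes.** Keep the $M$ rows of the last batch as *probes*. A block is *suspect at position $i$* if substituting it for the $i$-th block of some probe gives a sequence that crosses $\hat\lambda$.

4. **Trials.** At every multiple of $b$ in $[2n,4n]$, start a trial that fills positions $1,\dots,h$ with the subsequent blocks. A block that is suspect at the position it would fill is discarded and counts as a *strike*. The trial raises an alarm at its second strike. If it fills all positions first, it raises an alarm exactly when the assembled sequence crosses $\hat\lambda$.

Each trial reads at most $h+1$ blocks. We let $N$ be the time of the first alarm over all stages, horizons and trials.

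### 4.2 The algorithm

Blocks need not be stored. The *summary* of a block consists of its vector $T$ and the feature sums of its prefixes and suffixes with lengths in $\mathcal T$. A summary takes $O(rJ)$ numbers. Summaries can be built online by keeping, for each $j$, the sums of the last $k$ aligned intervals of length $2^j$.

Summaries determine $T$ for any concatenation of blocks. To see this, consider an admissible window with parameter $j$. If $2^j\ge b$, the window is a union of whole blocks. Otherwise it either is an admissible window inside one block, or meets each block it touches in a prefix or suffix with length in $\mathcal T$.

Each horizon holds $O(kM)$ summaries, and at most three stages are in progress at any time. The space is therefore $O(rkJ^2M)$ numbers, which is $O(r\log^6n)$ for fixed $k$ and $\alpha$. Apart from evaluating $z$, each step takes $r\cdot\mathrm{poly}(k,\log n,1/\alpha)$ operations.

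### 4.3 Theoretical results

**Theorem 1.** *The stopping time $N$ is valid at level $\alpha$.*

The next theorem compares $N$ with every oracle simultaneously.

**Theorem 2.** *Let $P$ and $Q$ be arbitrary and let $2n\le\eta<4n$. Let $D$ be the delay of any $\gamma$-calibrated oracle of stage $n$. For every integer $1\le t\le n/(2M^6)$,*

$$
\mathbb P_\eta\Big(N>\eta+\big(1+\tfrac6k\big)t+1\Big)\ \le\ \varphi\big(\mathbb P(D>t)\big)+\frac{nM}{\gamma}. \tag{2}
$$

For fixed $k$, the last term tends to zero once $\gamma\gg\alpha^{-1}\eta\log^4\eta$. Taking $k=\ell+1$ makes the factor multiplying $t$ equal to $1+o(1)$ and keeps $M$ polylogarithmic.

**Corollary 1.** *Suppose $D$ has finite variance, and define $D^*$ by $\mathbb P(D^*>t)=\varphi(\mathbb P(D>t))$. Then*

$$
\mathbb ED^*\le\mathbb ED+\mathrm{sd}(D).
$$

*Moreover, $N$ and $D^*$ can be coupled so that $N-\eta\le(1+6/k)D^*+1$ outside an event of probability at most $nM/\gamma+\mathbb P\big(D^*>n/(2M^6)\big)$.*

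In particular, self-calibration is free to first order when the oracle's delay concentrates. The next corollary applies this to a fixed pair of distributions. Write $\mu_P=\mathbb E_Pz(X)$ and $\mu_Q=\mathbb E_Qz(X)$, and let $\Lambda^*$ be the Cramér transform of $z(X)$ under $P$.

**Corollary 2.** *Fix $P,Q,\alpha$ and the frequencies, and take $k=\ell+1$. Suppose $\Delta=\|\mu_Q-\mu_P\|>0$, and put*

$$
I=\inf\{\Lambda^*(v):\ \|v-\mu_P\|\ge\Delta\}.
$$

*For every $c>1/I$, we have $\mathbb P_\eta(N>\eta+c\log\eta)\to0$ as $\eta\to\infty$.*

Bernstein's bound gives $I\ge\Delta^2/(2\sigma^2+4\Delta/3)$, where $\sigma^2\le1$ is the largest eigenvalue of the covariance of $z(X)$ under $P$. For small changes the delay is thus at most about $2\sigma^2\log\eta/\Delta^2$. The signal needs about $2\log\eta/\Delta^2$ observations to reach the worst-case threshold of [1]. The refinement in their appendix uses the trace of the covariance where we have its largest eigenvalue, and it requires that trace to be known.

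The proofs apply unchanged to any statistic of a window's length and sum. With sums of log-likelihood ratios, Markov's inequality replaces Cramér's theorem in the proof of Corollary 2. This recovers the delay $\log\eta/\mathrm{KL}(Q\|P)$ of [9] in polylogarithmic space.

## 5 Minimax optimality

Suppose the spectral measure has a density, as it does for the Gaussian kernel. Fix $x_0\ne x_1$, so that $z(x_0)\ne z(x_1)$ almost surely, and take

$$
P=\delta_{x_0},\qquad Q=(1-q)\delta_{x_0}+q\delta_{x_1}. \tag{3}
$$

Consider the oracle with $\lambda_1=0$ and all other thresholds infinite. It never raises a false alarm and stops at the first occurrence of $x_1$, so $\mathbb P(D>t)=(1-q)^t$. A valid detector must usually wait for further occurrences.

**Theorem 3.** *Let $N$ be any stopping time that is valid at level $\alpha$. Let $m\ge2$, $q\in(0,1)$ and $1\le t\le n$. Under (3), there is an $\eta\in[2n,4n)$ such that*

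$$
\mathbb P_\eta(N>\eta+t)\ \ge\ \mathbb P\big(\mathrm{Bin}(t,q)<m\big)-11(m-1)\,\alpha\,(5n)^{m-2}.
$$

Fix $\beta\in(0,1)$, let $t\to\infty$ and put $q=\log(1/\beta)/t$. Then $\mathbb P(D>t)\to\beta$, while $\mathbb P(\mathrm{Bin}(t',q)<m)\to\varphi_m(\beta)$ for any $t'=(1+o(1))t$.

Taking $m=2$ shows that, as $\alpha\to0$, the function $\varphi$ in (2) cannot be lowered at any $\beta$. This holds even for detectors that have unlimited resources and are designed for the pair (3). The standard deviation in Corollary 1 is also attained in this example, since $\mathrm{sd}(D)/\mathbb ED\to1$ and $\mathbb ED^*/\mathbb ED\to2$ as $q\to0$.

For smaller $\alpha$, Theorem 3 forces a larger loss. That loss is attainable as well if resources are unrestricted.

**Theorem 4.** *Fix $m\ge2$ and $\delta\in(0,1)$, and put $c=\delta/(100m)$. There is an $\eta_0=\eta_0(m,\delta)$ such that, for every $\alpha$, some stopping time $N$ is valid at level $\alpha$ and has the following property. Let $P$ and $Q$ be arbitrary, and suppose*

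$$
\eta\ge\eta_0,\qquad \alpha\ge\eta^{-(m-1)+\delta},\qquad \gamma\ge\eta^{1+\delta}/\alpha .
$$

*Let $D$ be the delay of any $\gamma$-calibrated oracle, which may use all windows ($k=n$). Then, for every integer $1\le t\le\eta^c$,*

$$
\mathbb P_\eta(N>\eta+t+m-1)\le\varphi_m\big(\mathbb P(D>t)\big)+\eta^{-c}.
$$

Together, Theorems 3 and 4 show that the exact worst-case price of self-calibration is $\beta\mapsto\varphi_m(\beta)$ whenever $\alpha\ge\eta^{-(m-1)+\delta}$ and $\alpha=o(\eta^{-(m-2)})$.

## 6 Limitations

Our comparison holds the statistic fixed, and that statistic differs somewhat from the one in [1]. The reference mean is frozen within a stage, and the oracle's delay is measured from a fresh start at the change. In Theorem 2, window endpoints are also restricted to a grid of relative width about $1/k$.

The oracle's false alarm rate must be somewhat smaller than (1) alone requires. The gap is polylogarithmic in Theorem 2 and an arbitrarily small power of $\eta$ in Theorem 4. Theorem 2 covers deadlines up to $\eta/\mathrm{polylog}\,\eta$, and Theorem 4 covers deadlines up to a small power of $\eta$.

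The constants in Section 4 are too large for direct practical use, and the procedure of Theorem 4 is not efficient. We report no experiments. Independence of the observations is used throughout.

## A Appendix

Appendix A.1 proves the main results. It uses two lemmas proved in Appendix A.2 and one external statement recalled in Appendix A.3.

### A.1 Proofs

#### A.1.1 Proof of Theorem 1

Assume there is no change, and fix a stage and a horizon. We have $R+1\ge M^5$ and $n\le2Mt(R+1)$. Hence the number of trials is at most

$$
3n/b\le6kM(R+1). \tag{4}
$$

Let $\mathcal G$ be generated by $\omega$, $X_{1:n}$ and $\hat\lambda$. Given $\mathcal G$, let $p$ be the probability that a fresh sequence of length $t$ crosses $\hat\lambda$. Let $U\ge p$ be the conditional probability that some line of a fresh batch crosses $\hat\lambda$.

We have $U\le\sum_wU_w$, where $U_w$ is the conditional probability that the maximum of $T_w$ over the lines of a fresh batch exceeds $\hat\lambda_w$. Given $\omega$ and $X_{1:n}$, these batch maxima are i.i.d. Comparing one or two fresh batches with the first $R$ batches therefore gives

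$$
\mathbb EU_w\le\frac1{R+1},\qquad \mathbb EU_w^2\le\frac2{(R+1)(R+2)}.
$$

By linearity and Minkowski's inequality,

$$
\mathbb EU\le\frac J{R+1},\qquad \mathbb EU^2\le\frac{2J^2}{(R+1)^2}. \tag{5}
$$

*Alarms from an assembled sequence.* Let $Y=(Y_1,\dots,Y_h)$ consist of fresh blocks. Put

$$
g_i(y)=\mathbb P(Y\text{ crosses }\hat\lambda\mid\mathcal G,\,Y_i=y),\qquad G=\max_ig_i(Y_i).
$$

The probes are independent of each other, of $\mathcal G$ and of $Y$. Given $\mathcal G$ and $Y$, the probability that no block is suspect at its position is therefore at most $(1-G)^M\le1/(1+MG)$. Lemma 1 now gives

$$
\mathbb P(Y\text{ crosses and no block is suspect}\mid\mathcal G)\le U\Big(\frac k{M^2}+p\Big)\le\frac{kU}{M^2}+U^2 .
$$

An assembled sequence consists of the first $h+1$ blocks after the start with one omitted. This leaves at most $2k$ possibilities per trial. By (4) and (5), alarms of this kind have total probability at most

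$$
\frac{12k^3J}M+\frac{24k^2J^2M}{R+1}\le\frac{13k^3J}M .
$$

*Alarms from two strikes.* Given $\mathcal G$ and the probes, let $\pi$ be the probability that a fresh block is suspect at some position. A union bound over positions and probes gives

$$
\mathbb E\pi\le kM\,\mathbb Ep\le\frac{kMJ}{R+1}.
$$

A given trial has two strikes with conditional probability at most $\binom{h+1}2\pi^2\le k^2\pi^2$. Using (4) and $\min(1,x^2)\le x$ for $x\ge0$, alarms of this kind have total probability at most

$$
\mathbb E\min\{1,\ 6k^3M(R+1)\pi^2\}\le\frac{\sqrt6\,k^{5/2}JM^{3/2}}{\sqrt{R+1}}\le\frac{3k^3J}M .
$$

There are at most $J$ horizons, so the stage raises an alarm with probability at most $16k^3J^2/M\le\alpha/(2\ell^2)$. Summing over $\ell\ge1$ proves the theorem. ∎

#### A.1.2 Proof of Theorem 2

Let $b$ be the smallest power of two with $t\le kb$, and put $t'=b\lceil t/b\rceil$. Either $b=1$ or $b<2t/k$. Thus $t'\in\mathcal T$ and $t\le t'\le2t\le n/M^6$. The horizon $t'$ is therefore in use, and its block length is $b$.

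Consider the trial for this horizon that starts at the first multiple of $b$ that is at least $\eta$. It reads only post-change data. It ends by time

$$
\eta+(b-1)+t'+b\le\eta+t+3b-2\le\eta+(1+6/k)t+1 .
$$

Since $2n\le\eta$, each line used for the threshold consists of $t'$ independent draws from $P$, and it is independent of $\omega$ and $X_{1:n}$. Consequently,

$$
\mathbb P(\hat\lambda\not\le\lambda)\le RM^2t'/\gamma\le nM/\gamma .
$$

Condition on $\omega$ and $X_{1:2n}$, and suppose $\hat\lambda\le\lambda$. If the trial raises no alarm, it fills all positions with fewer than two strikes. The assembled sequence then does not cross $\hat\lambda$, so it does not cross $\lambda$. By Lemma 2, this has conditional probability at most

$$
\varphi\big(\mathbb P(D>t'\mid\omega,X_{1:n})\big).
$$

Taking expectations and using Jensen's inequality and $t'\ge t$ gives (2). ∎

#### A.1.3 Proof of Corollary 1

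Let $g(u)$ be the number of integers $t\ge0$ with $\mathbb P(D>t)>u$, and let $V$ be uniform on $(0,1)$. Then $g(V)$ has the law of $D$. If $V$ is replaced by a variable with density $\varphi'(u)=\log(1/u)$, the result has the law of $D^*$. Since $\log(1/V)$ has mean and variance one,

$$
\mathbb ED^*-\mathbb ED=\mathrm{Cov}\big(g(V),\log(1/V)\big)\le\mathrm{sd}(D).
$$

For the coupling, put $\varepsilon=nM/\gamma$, which we may assume is less than one. Let $B=(1+6/k)D^*+1$ if $D^*\le n/(2M^6)$, and $B=\infty$ otherwise. By (2),

$$
\mathbb P_\eta(N-\eta>x)\le\mathbb P(B>x)+\varepsilon\qquad\text{for all }x .
$$

Evaluate the quantile function of $B$ at $V$, and that of $N-\eta$ at $V-\varepsilon$ modulo one. Under this coupling, $N-\eta\le B$ whenever $V>\varepsilon$. ∎

#### A.1.4 Proof of Corollary 2

Choose $1/c<I'<I''<I$. The function $\Lambda^*$ is lower semicontinuous and is infinite outside the unit ball. Hence there is a $\delta\in(0,\Delta/3)$ with

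$$
\inf\{\Lambda^*(v):\ \|v-\mu_P\|\ge\Delta-3\delta\}>I''.
$$

Let $w$ be the smallest element of $\mathcal T$ that is at least $\log\eta/I'$. Then $w=(1+o(1))\log\eta/I'$. Set $\lambda_w=\Delta-2\delta$ if $\|\hat\mu-\mu_P\|\le\delta$, and $\lambda_w=\infty$ otherwise. Set all other thresholds to $\infty$.

By Theorem 5, for large $\eta$ a window drawn from $P$ exceeds $\lambda_w$ with probability at most $e^{-wI''}$. A sequence of length $t$ contains at most $t$ windows of length $w$. The oracle is therefore $\gamma$-calibrated with $\gamma=\eta^{I''/I'}$, and $nM/\gamma\to0$.

The law of large numbers, applied to $\hat\mu$ and to the window $(0,w]$, gives $\mathbb P(D>w)\to0$. Theorem 2 with $t=w$ completes the proof. ∎

#### A.1.5 Proof of Theorem 3

For $S\subseteq\{1,\dots,5n\}$, consider the sequence that equals $x_1$ on $S$ and $x_0$ elsewhere. Let $s(S)$ be the probability, over the detector's randomization, that it stops by time $5n$ on this sequence.

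Apply (1) to the law that gives mass $1/(5n)$ to $x_1$ and the rest to $x_0$. Since $(1-1/(5n))^{5n}\ge1/4$, we obtain

$$
\sum_Ss(S)\,(5n)^{-|S|}\le4\alpha. \tag{6}
$$

Now let $\eta\in[2n,4n)$, and let $S_\eta$ be the set of times in $(\eta,\eta+t]$ at which $x_1$ occurs. Validity under $\delta_{x_0}$ gives

$$
\mathbb P_\eta(N\le\eta+t,\ S_\eta=\emptyset)\le\alpha .
$$

A set $S$ of size $j\ge1$ is contained in $(\eta,\eta+t]$ for at most $t$ values of $\eta$. For each such value,

$$
\mathbb P_\eta(S_\eta=S)=q^j(1-q)^{t-j}\le\binom tj^{-1}\le\frac jt .
$$

Since $\eta+t\le5n$, the probability of $N\le\eta+t$ given $S_\eta=S$ is at most $s(S)$. By (6),

$$
\frac1{2n}\sum_{\eta=2n}^{4n-1}\mathbb P_\eta\big(N\le\eta+t,\ 1\le|S_\eta|<m\big)\le\frac{m-1}{2n}\sum_{|S|<m}s(S)\le10(m-1)\alpha(5n)^{m-2}.
$$

Thus, for some $\eta$, the event $\{N\le\eta+t,\ |S_\eta|<m\}$ has probability at most $11(m-1)\alpha(5n)^{m-2}$. The theorem follows because $|S_\eta|\sim\mathrm{Bin}(t,q)$. ∎

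#### A.1.6 Proof of Theorem 4

*Construction.* Use only the stages with $n\ge n_0(m,\delta)$ and $\alpha\ge(4n)^{-(m-1)+\delta}$. Under the hypotheses of the theorem, these include the stage responsible for $\eta$. Put

$$
H=\lceil(4n)^c\rceil+m,\qquad L=\lfloor n/H^4\rfloor,\qquad a=\alpha n^{-1-\delta/2}.
$$

For each horizon $t\le H-m$, form $H^3$ disjoint arrays from $X_{n+1},\dots,X_{2n}$, each with $t$ columns of $L$ observations. A *transversal* of an array picks one entry from each column. Transversals are counted with multiplicity, and only the components $w\le t$ of $T$ are used.

For each array, let $\theta_w$ be the smallest number such that at most a fraction $a$ of its transversals have $T_w>\theta_w$. Let $\hat\lambda$ be the componentwise maximum of $\theta$ over all arrays except the last.

A trial starts at every time in $[2n,4n)$ and fills $t$ positions with single observations. Suppose it has retained $x_1,\dots,x_i$. Append these to the first $i$ columns of the last array, and let $F_i$ be the number of transversals that then cross $\hat\lambda$.

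Given $x_1,\dots,x_{i-1}$, let $f_i(x)$ be the number of crossing transversals when those values are appended and column $i$ is replaced by the single entry $x$. The function $f_i$ does not involve column $i$, and

$$
F_{i-1}=\sum_{u\in\text{column }i}f_i(u),\qquad F_i=F_{i-1}+f_i(x_i).
$$

An observation $x$ offered to position $i$ is a strike, and is discarded, if $f_i(x)>F_{i-1}/t$. Hence every completed trial satisfies

$$
F_t\le(1+1/t)^tF_0\le3F_0. \tag{7}
$$

The trial raises an alarm at its $m$-th strike. If it completes first, it raises an alarm when the retained sequence crosses $\hat\lambda$ and $F_t\le3ta(L+1)^t$.

*Validity.* Assume there is no change. A trial has at most $\binom{t+m}m\le H^m$ possible patterns of retained and discarded observations. Fix a pattern, and let $x_1,x_2,\dots$ be the observations it designates as retained. We do not condition on the trial following this pattern, so these are independent draws from $P$.

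Suppose the pattern has fewer than $m$ strikes. Condition on $\omega$, $\hat\mu$, $\hat\lambda$ and the multisets formed by each column together with its $x_i$. Then $F_t$ is fixed and $(x_1,\dots,x_t)$ is a uniformly random transversal. It crosses with probability $F_t/(L+1)^t$. An alarm with this pattern therefore has probability at most $3ta$.

Suppose the pattern has $m$ strikes. Condition on $\omega$, $X_{1:2n}$ and the designated retained observations. The $m$ designated discards are then independent, with strike probabilities $\pi_1,\dots,\pi_m$.

If $x$ is a strike at position $i$, then fewer than $t$ entries $u$ of column $i$ satisfy $f_i(u)\ge f_i(x)$. So if $m$ fresh observations are all strikes at position $i$, they all rank among the top $H$ of the $L+m$ values of $f_i$, with ties broken at random. These values are exchangeable, because $f_i$ is independent of column $i$. It follows that $\mathbb E\pi_j^m\le(H/L)^m$ for each $j$. Hölder's inequality gives $\mathbb E\prod_j\pi_j\le(H/L)^m$.

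Summing over starts, horizons and patterns, and using $L\ge n/(2H^4)$, the stage raises an alarm with probability at most

$$
2nH^{m+1}\big(3Ha+(H/L)^m\big)\le6H^{m+2}\alpha n^{-\delta/2}+2^{m+1}H^{6m+1}n^{1-m}.
$$

In the stages used, $n^{1-m}\le4^m\alpha n^{-\delta}$. Also $H^{6m+1}=O(n^{0.07\delta})$. For $n_0$ large, the bound is therefore at most $\alpha n^{-\delta/4}$, and its sum over the stages is at most $\alpha$.

*Delay.* Let $t\le\eta^c\le H-m$, and consider the trial with horizon $t$ that starts at $\eta$. It ends by time $\eta+t+m-1$.

If an array has $\theta\not\le\lambda$, then more than a fraction $a$ of its transversals cross $\lambda$. By Markov's inequality this has probability at most $t/(\gamma a)$. Hence

$$
\mathbb P(\hat\lambda\not\le\lambda)\le H^4n^{-\delta/2}.
$$

By exchangeability of the arrays, the last one satisfies $\theta\le\hat\lambda$ except with probability $t/H^3\le H^{-2}$. In that case $F_0\le taL^t$, and (7) shows that the condition on $F_t$ holds automatically.

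Outside these two exceptional events, a trial without an alarm completes with fewer than $m$ strikes and does not cross $\lambda$. Lemma 2 and Jensen's inequality bound the probability of this by $\varphi_m(\mathbb P(D>t))$. Finally, $H^4n^{-\delta/2}+H^{-2}\le\eta^{-c}$ for large $\eta$. ∎

### A.2 Auxiliary results

The first lemma says that a batch behaves like about $M^2/k$ independent sequences, except for events that a single block can trigger.

**Lemma 1.** *Let $M$ be prime and $h\le k\le M$. Let $Y_1,\dots,Y_h$ be i.i.d., and let $E$ be a measurable set of sequences. Put*

$$
p=\mathbb P(Y\in E),\qquad g_i(y)=\mathbb P(Y\in E\mid Y_i=y),\qquad G=\max_ig_i(Y_i).
$$

*Let $U$ be the probability that some line of an $M\times h$ array of independent copies of $Y_1$ lies in $E$. Then*

$$
\mathbb E\,\frac{\mathbf 1\{Y\in E\}}{1+MG}\le U\Big(\frac k{M^2}+p\Big).
$$

*Proof.* Let $Z$ count the lines that lie in $E$, and identify $Y$ with one fixed line. Distinct lines share at most one entry, and each entry lies on $M$ lines. Thus

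$$
\mathbb E[Z\mid Y]\le1+M\sum_ig_i(Y_i)+M^2p\le(k+M^2p)(1+MG).
$$

On $\{Y\in E\}$ we have $Z\ge1$. With the convention $0/0=0$, the conditional Jensen inequality gives

$$
\mathbb E\,\frac{\mathbf 1\{Y\in E\}}Z\ge\frac1{k+M^2p}\,\mathbb E\,\frac{\mathbf 1\{Y\in E\}}{1+MG}.
$$

Summed over the $M^2$ lines, the left side equals $\mathbb P(Z\ge1)=U$. ∎

The second lemma bounds the effect of discarding, whatever rule decides the discards.

**Lemma 2.** *Fill positions $1,\dots,h$ in order with i.i.d. draws from a law $\rho$. When $y_1,\dots,y_{i-1}$ have been retained, discard the next draw if it lies in a set $A_i(y_1,\dots,y_{i-1})$, and retain it otherwise. Assume these rules are measurable. For any measurable set $F$, the probability that all positions are filled with fewer than $m$ discards and the retained sequence lies in $F$ is at most $\varphi_m(\rho^{\otimes h}(F))$.*

*Proof.* Put $a_i=\rho(A_i(y_1,\dots,y_{i-1}))$ and $V=\prod_i(1-a_i)$. Let $C$ be the set of sequences with $y_i\notin A_i(y_1,\dots,y_{i-1})$ for all $i$. Then $V>0$ almost everywhere on $C$. Integrating out $y_h,\dots,y_1$ in turn shows that

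$$
d\nu=\mathbf 1_CV^{-1}\,d\rho^{\otimes h}
$$

has total mass at most one.

Sum over the numbers $j_i$ of discards at each position. The probability in question equals

$$
\int_F\ \sum_{j_1+\dots+j_h<m}\ \prod_i(1-a_i)a_i^{j_i}\ d\nu .
$$

The integrand is the probability that a sum of independent geometric variables is less than $m$. The generating function identity

$$
\frac{1-a}{1-as}=\exp\Big(\sum_{j\ge1}\frac{a^j}j(s^j-1)\Big)
$$

shows that each of these variables is compound Poisson, with rate $\log(1/(1-a_i))$ and jumps of size at least one. Their sum therefore dominates a Poisson variable with mean $\log(1/V)$, and the integrand is at most $\varphi_m(V)$.

Since $\varphi_m$ is increasing and concave with $\varphi_m(0)=0$, Jensen's inequality applies to the subprobability measure $\nu$ and gives

$$
\int\varphi_m(V\mathbf 1_F)\,d\nu\le\varphi_m\Big(\int V\mathbf 1_F\,d\nu\Big)\le\varphi_m\big(\rho^{\otimes h}(F)\big).\qquad∎
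$$

### A.3 External statements

**Theorem 5** (Cramér's upper bound; [18, Theorem 2.2.30]). *Let $\xi_1,\xi_2,\dots$ be i.i.d. bounded random vectors in a finite-dimensional Euclidean space, and put*

$$
\Lambda^*(v)=\sup_\theta\big\{\langle\theta,v\rangle-\log\mathbb Ee^{\langle\theta,\xi_1\rangle}\big\}.
$$

*For every closed set $F$,*

$$
\limsup_{w\to\infty}\frac1w\log\mathbb P\Big(\frac1w\sum_{i\le w}\xi_i\in F\Big)\le-\inf_{v\in F}\Lambda^*(v).
$$
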